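\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\Hess}{\operatorname{Hess}}

\begin{document}

\title[Circumcenters and flats in Hadamard manifolds]{Circumcenters and flats in
Hadamard manifolds, with an application to rank rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A circumcenter of finitely many points of a Riemannian manifold is a point
equidistant from all of them. We prove that:
\begin{enumerate}
\item in a Hadamard manifold, almost every triple has a circumcenter if and
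only if every geodesic lies in a flat plane; if there is a quotient of finite
volume, this characterizes products and symmetric spaces of higher rank;
\item for $k\geq 4$, in a Hadamard manifold which is real analytic or has a
quotient of finite volume, almost every $k$-tuple has a circumcenter if and
only if $\R^{k-1}$ splits off;
\item among complete manifolds with empty cut loci and a quotient of finite
volume, Euclidean space is the only one where three different points have a
circumcenter exactly when they are not on a geodesic;
\item in every dimension $n\geq 5$ there is a smooth irreducible Hadamard
manifold of bounded curvature which is not symmetric, although each of its
geodesics lies in a flat of dimension $n-3$. So the Rank Rigidity Theorem fails
for general Hadamard manifolds.
\end{enumerate}
\end{abstract}

\maketitle

\section{Introduction and main results}

A point $x$ of a Riemannian manifold $M$ is a {\sl circumcenter} of
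$a_1,\dots,a_k$ if $d(x,a_1)=\dots=d(x,a_k)$. We write $\CC_k(M)\subset M^k$ for
the set of $k$-tuples that have one, and we call three points {\sl aligned} if
they lie on a geodesic. F.~Bolyai observed that, in classical plane geometry,
the existence of a circumcenter for all nonaligned triples is equivalent to the
parallel postulate.

Azagra and Ferrera \cite[Section 2]{AF} took up the existence problem on
Riemannian manifolds as an application of their proximal calculus. They noted
that nonaligned points may have no circumcenter, and they showed that, if $M$
is complete and has empty cut loci, then having a circumcenter is an open
condition on triples of different points. This leaves the question of how
large that open set is. It is dense for $\R^n$, and it is not dense for the
hyperbolic space $\HH^n$.

In this paper we determine when it is dense for all {\sl Hadamard manifolds},
that is, complete simply connected manifolds of nonpositive sectional
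curvature. Bolyai's observation suggests that density should force flatness.
It turns out instead that circumcenters of triples detect {\sl higher rank},
while circumcenters of four or more points detect Euclidean factors.

Let us state the results. Throughout, $M$ is smooth, connected, complete and of
finite dimension $n\geq 2$. An {\sl $r$-flat} is the image of a distance
preserving map $\R^r\to M$. We say that $M$ {\sl has a quotient of finite
volume} if it is a Riemannian covering of a manifold of finite volume.

\begin{thm}\label{three}
For a Hadamard manifold $M$ the following are equivalent:
\begin{enumerate}
\item[(i)] almost every triple of points of $M$ has a circumcenter;
\item[(ii)] $\CC_3(M)$ is dense in $M^3$;
\item[(iii)] every geodesic of $M$ lies in a $2$-flat.
\end{enumerate}
\end{thm}

With a volume assumption we get a classification, and some positive curvature
can be allowed.

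\begin{thm}\label{lattice}
Let $M$ be simply connected, without focal points, and with a quotient of
finite volume. Then each of {\em (i)} and {\em (ii)} holds if and only if $M$
is a nontrivial Riemannian product or a symmetric space of rank at least two.
\end{thm}

For instance, almost every triple has a circumcenter in $\HH^2\times\HH^2$ and
in $SL(3,\R)/SO(3)$. One more point changes the answer completely, and now we
obtain rigidity without any assumption on the isometries of $M$.

\begin{thm}\label{four}
Let $M$ be a Hadamard manifold and $k\geq 4$.
\begin{enumerate}
\item[(a)] If $\CC_k(M)$ is dense, then every point of a dense open subset of
$M$ is interior to a closed convex set isometric to a product
$\R^{k-1}\times Y$. If moreover $k\geq n$, then $M$ is isometric to $\R^n$.
\item[(b)] Assume that $M$ is real analytic or has a quotient of finite volume.
Then $\CC_k(M)$ is dense if and only if it has full measure, and if and only if
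$M$ is isometric to a product $\R^{k-1}\times N$ (where $N$ may be a point).
\end{enumerate}
\end{thm}

The manifolds $\HH^2\times\R^{n-2}$ show that neither $k\geq 4$ nor $k\geq n$
can be weakened in the last assertion of (a).

Products and symmetric spaces of higher rank satisfy Bolyai's form of the
parallel postulate outside a null set of triples. The next theorem shows that
this null set is enough to tell them apart from Euclidean space. It has no
curvature hypothesis.

\begin{thm}\label{bolyai}
Let $M$ have empty cut loci, and assume that $M$ has a quotient of finite
volume or that $n\leq 3$. Suppose that three different points of $M$ have a
circumcenter if and only if they are not aligned. Then $M$ is isometric to
$\R^n$.
\end{thm}

Theorem \ref{lattice} depends on the Rank Rigidity Theorem of Ballmann \cite{B}
and Burns and Spatzier \cite{BS}, as extended by Eberlein and Heber \cite{EH}
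and by Watkins \cite{W}. All these versions require finite volume or a
recurrence condition. In view of Theorem \ref{three} it is natural to ask
whether such a condition is needed. In dimension three it is not, by a theorem
of Bettiol and Schmidt \cite{BeS}. We show that it is needed from dimension
five on.

\begin{thm}\label{example}
For every $n\geq 5$ there is a smooth Hadamard manifold $M$ of dimension $n$,
with sectional curvature in $[-1,0]$, such that:
\begin{enumerate}
\item[(a)] every geodesic of $M$ lies in an $(n-3)$-flat;
\item[(b)] the holonomy group of $M$ is $SO(n)$, so $M$ is irreducible, and $M$
is not a symmetric space;
\item[(c)] $\CC_k(M)$ has full measure for $k=3$, and whenever $2k+1\leq n$.
\end{enumerate}
\end{thm}

In particular the volume assumption cannot be dropped from Theorem
\ref{lattice}, and ``real analytic'' cannot be replaced by ``smooth'' in
Theorem \ref{four}(b).

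\medskip

The closest work on the parallel postulate is that of Chen and Ge \cite{CG},
who proved that a complete Riemannian plane satisfying Playfair's axiom is
flat; see also \cite{G}. Those results concern surfaces and the intersections
of their geodesics, and we do not use them. The uniqueness of circumcenters is
a different matter: it can fail at arbitrarily small scales \cite{BDGM}.

As for Theorem \ref{example}, irreducible nonsymmetric manifolds with a
parallel normal Jacobi field along every geodesic were known when some positive
curvature is allowed; see Spatzier and Strake \cite{SS}. Singular spaces with
many flats and no rigidity arise as cones over the hemispherexes of Ballmann
and Brin \cite{BB}. See \cite{EO} for a rigidity theorem under further
conditions on the flats, and \cite{S} for rank rigidity of CAT(0) spaces. Our
example is an elementary warped product, but we know of no earlier example
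among Hadamard manifolds.

We do not know whether Theorem \ref{bolyai} holds for $n\geq 4$ without the
volume assumption. Nor do we know whether an irreducible nonsymmetric Hadamard
manifold satisfying (iii) can be real analytic or four-dimensional.

Before the proofs we collect the standard facts that will be used.

\begin{notation}
{\em For a unit vector $e\in TM_p$ we put $\gamma_e(t)=\exp_p(te)$. If $M$ has
empty cut loci, the Busemann function of $e$ is the nonincreasing limit
$$b_e(q)=\lim_{t\to\infty}\big(d(q,\gamma_e(t))-t\big),$$
and $b_e+b_{-e}\geq 0$ by the triangle inequality.

Let $M$ be a Hadamard manifold; see \cite[Chapters II.2 and II.8]{BH}. Then
$b_e$ is convex and $C^1$, and $b_e(q)$ is continuous in $(e,q)$. The vector
$-\nabla b_e(q)$ is the initial vector of the ray from $q$ asymptotic to
$\gamma_e$, and its Busemann function is $b_e-b_e(q)$. A closed convex set
containing a ray contains the asymptotic rays issuing from all its points. The
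union of the geodesics parallel to $\gamma_e$ is the closed convex set
$$P(e)=\{b_e+b_{-e}=0\},$$
which splits isometrically as $\R\times Y$. The nearest point projection onto
a closed convex set $C$ is $1$-Lipschitz, and if $x$ is the projection of $q$
we have the proximal normal inequality
\begin{equation}\label{normal}
\langle\exp_x^{-1}q,\exp_x^{-1}y\rangle\leq 0\quad\textrm{for all }y\in C.
\end{equation}

On any manifold, for a unit vector $v\in TM_p$, let $\JJ(v)\subset TM_p$ be the
space of initial values of the parallel Jacobi fields along $\gamma_v$. Its
dimension is the {\sl rank} of $v$. The vector $v$ is {\sl recurrent} if
$d\phi_j(\gamma_v'(t_j))\to v$ for some isometries $\phi_j$ and some
$t_j\to\infty$.}
\end{notation}

\begin{thm}[Rank rigidity]\label{rr}
Let $N$ be a complete, simply connected, irreducible Riemannian manifold in
which every unit vector has rank at least two.
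\begin{enumerate}
\item[(a)] {\em \cite{EH,W}} If $N$ has no focal points and its recurrent
vectors are dense, then $N$ is a symmetric space of noncompact type.
\item[(b)] {\em \cite{BeS}} The dimension of $N$ is not three.
\end{enumerate}
\end{thm}

\begin{rem}\label{factors}
{\em If $M$ is simply connected and has a quotient of finite volume, then
recurrent vectors are dense for each de Rham factor of $M$. Indeed, a subgroup
of finite index of the deck group preserves the factors. Apply Poincar\'e
recurrence to the corresponding quotient, and project to the factor.}
\end{rem}

\medskip

\section{Flats and the existence of circumcenters}

We begin with two sufficient conditions.

\begin{lem}\label{linear}
In a metric product $\R^{k-1}\times Y$, any $k$ points $(z_i,y_i)$ with
$z_1,\dots,z_k$ affinely independent have a circumcenter.
\end{lem}
\begin{proof}
Fix $y\in Y$. Equating the $k$ numbers $\|x-z_i\|^2+d(y,y_i)^2$ gives a
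nonsingular linear system for $x\in\R^{k-1}$.
\end{proof}

\begin{prop}\label{sufficient}
If $M$ has empty cut loci and every geodesic lies in a $2$-flat, then almost
every triple has a circumcenter.
\end{prop}
\begin{proof}
Given three different points $a_1,a_2,a_3$, let
$$V_i=\{x\in M: d(x,a_i)=\min_j d(x,a_j)\}.$$
These sets are closed and cover $M$, and $V_i$ is star-shaped about $a_i$.
Suppose that they meet pairwise. Then $V_1$ and $V_2\cup V_3$ are closed
connected sets covering $M$. Since $M$ is diffeomorphic to $\R^n$, which is
unicoherent, their intersection $(V_1\cap V_2)\cup(V_1\cap V_3)$ is connected.
Hence $V_1\cap V_2\cap V_3\neq\emptyset$, and there is a circumcenter.

By symmetry it is thus enough to see that the Borel set of triples with
$V_1\cap V_2=\emptyset$ is null. Fix $a_1\neq a_2$ and a $2$-flat containing
them. Let $\gamma_e$ be their perpendicular bisector in this flat, with
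$\gamma_e(0)$ their midpoint. If $V_1\cap V_2=\emptyset$, then
$$d(\gamma_e(t),a_3)<d(\gamma_e(t),a_1)=\sqrt{t^2+d(a_1,a_2)^2/4}
\quad\textrm{for all }t\in\R.$$
So $b_{\pm e}(a_3)\leq 0$, and therefore $b_e(a_3)=0$. The Lipschitz function
$b_e$ decreases with unit speed along some ray from each point, so its gradient
is nonzero wherever it exists. It follows that its level sets are null, and
Fubini's theorem finishes the proof.
\end{proof}

For the rest of this section $M$ is a Hadamard manifold. The first step towards
the converse is to extract from the circumcenters a family of horospheres whose
normals are in equilibrium.

\begin{lem}\label{balanced}
Assume that $\CC_k(M)$ is dense, $k\geq 3$. Let $v\in TM_p$ be a unit vector
and $q_1,\dots,q_{k-3}\in M$. Then there are finitely many unit vectors
$e_j\in TM_p$ and numbers $\lambda_j>0$ such that $\sum_j\lambda_je_j=0$ and
every $b_{e_j}$ vanishes on $\gamma_v(\R)\cup\{q_1,\dots,q_{k-3}\}$.
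\end{lem}
\begin{proof}
Let $a_1,\dots,a_{k-1}\in M$. We claim that for every $y\in M$ there is a unit
vector $e\in TM_y$ with $b_e(a_i)\leq 0$ for all $i$. If
$(a_1,\dots,a_{k-1},y)$ has a circumcenter $x$, take $e$ pointing to $x$ (any
$e$ if $x=y$); then $b_e(a_i)\leq d(a_i,x)-d(y,x)=0$. The general case follows
by density and continuity.

Let $c$ minimize $\sum_i d(\cdot,a_i)^2$. Then $\sum_i\exp_c^{-1}a_i=0$, so
every $C^1$ convex function $\beta$ satisfies $\beta(c)\leq\max_i\beta(a_i)$.
Consider the compact set
$$D=\{e\in TM_c:\ \|e\|=1,\ b_e(a_i)\leq 0\textrm{ for all }i\}.$$
Given a unit vector $w\in TM_c$ and $\varepsilon>0$, let $e_\varepsilon$ be
given by the claim at $y=\gamma_w(\varepsilon)$. By convexity,
$$0\geq b_{e_\varepsilon}(c)\geq\langle -e_\varepsilon,\exp_y^{-1}c\rangle
=\varepsilon\langle e_\varepsilon,\gamma_w'(\varepsilon)\rangle .$$
Letting $\varepsilon\to 0$ we find $e\in D$ with $\langle e,w\rangle\leq 0$.
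As $w$ is arbitrary, $0$ is in the convex hull of $D$. By Carath\'eodory's
theorem we can write $\sum_{j=0}^n\lambda_je_j=0$ with $e_j\in D$ (possibly
repeated), $\lambda_j>0$ and $\sum_j\lambda_j=1$.

The convex function $\psi=\sum_j\lambda_jb_{e_j}$ and its gradient vanish at
$c$, so $\psi\geq 0$. On the convex hull $A$ of the $a_i$ each $b_{e_j}$ is
nonpositive. Hence each $b_{e_j}$ vanishes on $A$, and $\nabla\psi=0$ on $A$.
Therefore, given $p\in A$, we may replace $e_j$ by $-\nabla b_{e_j}(p)$ without
changing the functions $b_{e_j}$ or the relation $\sum_j\lambda_je_j=0$.

Apply this to the points $\gamma_v(-T),\gamma_v(T),q_1,\dots,q_{k-3}$. Let
$T\to\infty$ along a sequence for which the vectors and the weights converge,
and discard the weights that tend to zero.
\end{proof}

The rays $\gamma_{e_j}$ will turn out to lie in $P(v)=\R\times Y$. This does
not yet give a flat through $\gamma_v$: a priori $Y$ could be an ideal
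hyperbolic triangle, with the three rays from its center to its vertices. The
next lemma rules this out for most $v$. The idea of detecting $\JJ(v)$ on a
bounded time interval comes from Ballmann, Brin and Eberlein \cite{BBE}.

\begin{lem}\label{flat}
The set $\mathcal{U}$ of unit vectors near which the rank is constant is open
and dense. If $v\in\mathcal{U}$, then $P(v)$ is isometric to a closed convex
subset of a Euclidean space.
\end{lem}
\begin{proof}
For $z\in TM_p$ let $Z$ be its parallel extension along $\gamma_v$, and put
$$Q_{v,T}(z)=\int_{-T}^T\|R(Z,\gamma_v')\gamma_v'\|^2\,dt.$$
The kernels of these quadratic forms decrease to $\JJ(v)$, so
$\JJ(v)=\ker Q_{v,T}$ for some $T$. For $w$ near $v$,
$$\dim\JJ(w)\leq\dim\ker Q_{w,T}\leq\dim\JJ(v).$$
Thus the rank is upper semicontinuous and $\mathcal{U}$ is open and dense.
Moreover, if $v\in\mathcal{U}$ then $\JJ(w)=\ker Q_{w,T}$ for all $w$ near $v$.

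The relative interior $S$ of the convex set $P(v)$ is a convex, totally
geodesic submanifold which is dense in $P(v)$ \cite[Theorem 1.6]{ChG}. It
splits as $S=\R\times Y_0$. Replacing $v\in\mathcal{U}$ by the tangent vector
of a nearby parallel geodesic, we may assume that $p\in S$; we choose $T$ for
this new vector. Put $W=TS_p$, so that $W\subset\JJ(v)$.

If $w\in W$ is a unit vector close to $v$, then $\gamma_w([-T,T])\subset S$.
Along this segment, parallel transport and the Jacobi operator preserve the
tangent and normal spaces of $S$. Hence
$$\ker Q_{w,T}=(W\cap\ker Q_{w,T})\oplus(W^\perp\cap\ker Q_{w,T}).$$
The dimensions of the two summands are upper semicontinuous in $w$ and have a
constant sum, so both are constant near $v$. We conclude that
$W\subset\JJ(w)$. Note that this is information about the whole geodesic
$\gamma_w$.

Let $c$ be any unit speed geodesic segment of $Y_0$ issuing from $p$, and take
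$w=(\cos\varepsilon)v+(\sin\varepsilon)c'(0)$ with $\varepsilon>0$ small. Then
$\gamma_w(t)=(t\cos\varepsilon,c(t\sin\varepsilon))$ as long as $c$ is defined.
So $W\subset\JJ(w)$ implies that the Jacobi operator of $Y_0$ vanishes along
all of $c$. It follows that $\exp_p^{-1}:S\to W$ is a local isometry. It takes
geodesic segments to straight segments of the same length, so it preserves
distances and has a convex image. Now pass to the closure.
\end{proof}

Let $v\in\mathcal{U}\cap TM_p$. By Lemma \ref{flat} and the Euclidean law of
cosines, $\exp_p^{-1}$ maps $P(v)$ isometrically onto a closed convex set
$\Omega\subset TM_p$. Let $V=V(v)$ be the largest linear subspace contained in
$\Omega$. Then $F=\exp_p V$ is the largest flat containing $\gamma_v$.

For $q\in M$, the function $x\mapsto d(q,\exp_px)^2-\|x\|^2$ is convex on $V$,
because the curvature is nonpositive. Hence
$$\sigma_q(e)=\lim_{t\to\infty}\frac{d(q,\exp_p(te))^2-\|te\|^2}{2t}$$
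is a sublinear function of $e\in V$. It equals $b_e(q)$ when $\|e\|=1$.
Consequently
\begin{equation}\label{Eq}
E(q)=\{e\in V:\ \sigma_q(e)+\sigma_q(-e)=0\}
\end{equation}
is a linear subspace of $V$, on which $\sigma_q$ is linear. A unit vector
$e\in V$ belongs to $E(q)$ if and only if $q\in P(e)$.

\begin{prop}\label{key}
Assume that $\CC_k(M)$ is dense, $k\geq 3$. For all $v\in\mathcal{U}$ and
$q_1,\dots,q_{k-3}\in M$ there is a unit vector $e\in V(v)$, orthogonal to $v$,
such that $e\in E(q_i)$ and $\sigma_{q_i}(e)=0$ for every $i$.
\end{prop}
\begin{proof}
Take $e_0,e_1,\dots$ and $\lambda_0,\lambda_1,\dots$ from Lemma \ref{balanced}.
Fix $j$ and let $\phi_s$, $s\geq 0$, be the flow of $-\nabla b_{e_j}$, which is
$1$-Lipschitz. Since $b_{e_j}$ vanishes on $\gamma_v$, its gradient is
orthogonal to $\gamma_v$. In particular $e_j\perp v$, and the nearest point of
$\gamma_v$ to $\phi_s(\gamma_v(t))$ is $\gamma_v(t)$. The projection is also
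$1$-Lipschitz, so $t\mapsto\phi_s(\gamma_v(t))$ preserves distances. It is
therefore a geodesic parallel to $\gamma_v$, and $se_j\in\Omega$ for all
$s\geq 0$.

The rays from the origin contained in $\Omega$ form a convex cone. As
$\sum_j\lambda_je_j=0$ with all $\lambda_j>0$, this cone contains every $-e_j$
too. So $e_j\in V$ for all $j$. Finally $\sigma_{q_i}(e_j)=0$ for all $j$, and
by sublinearity
$$0=-\sigma_{q_i}(e_0)\leq\sigma_{q_i}(-e_0)
\leq\sum_{j\geq 1}\frac{\lambda_j}{\lambda_0}\sigma_{q_i}(e_j)=0.$$
Thus $e=e_0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Clearly (i) implies (ii), and (iii) implies (i) by Proposition
\ref{sufficient}. If (ii) holds, Proposition \ref{key} gives $\dim V(v)\geq 2$
for all $v\in\mathcal{U}$. The set of unit vectors tangent to a $2$-flat is
closed and $\mathcal{U}$ is dense, so (iii) follows.
\end{proof}

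\medskip

\section{Circumcenters of four or more points}

In this section $M$ is still a Hadamard manifold. When $k\geq 4$, Proposition
\ref{key} says that through every point there passes a geodesic parallel to
some line of the flat $F$. We will see that the direction of this line can
locally be kept fixed. This is a consequence of the proximal normal inequality.

\begin{lem}\label{constant}
Fix $v\in\mathcal{U}$. The subspace $E(q)$ of {\em (\ref{Eq})} is a locally
constant function of $q$ on a dense open subset of $M$.
\end{lem}
\begin{proof}
The set $\{(q,e):e\in E(q)\}$ is closed. So $\dim E(q)$ is upper
semicontinuous, and it is locally constant on a dense open set. Let it be
constant on the ball $B(q,r)$, and take $q'\in B(q,r)$. The set
$$C=\{y\in M: E(q')\subset E(y)\}$$
is an intersection of sets $P(e)$. Hence it is closed and convex, and it
contains $q'$ and the flat $F$. Let $x$ be the projection of $q$ onto $C$. Then
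$d(x,q)\leq d(q',q)<r$.

Let $e\in E(q)$ be a unit vector. Since $\gamma_e\subset F\subset C$, the rays
from $x$ with initial vectors $-\nabla b_{\pm e}(x)$ lie in $C$. By convexity
and (\ref{normal}),
$$b_{\pm e}(q)\geq b_{\pm e}(x)+\langle\nabla b_{\pm e}(x),\exp_x^{-1}q\rangle
\geq b_{\pm e}(x).$$
Adding the two inequalities we get $b_e(x)+b_{-e}(x)\leq 0$, so $e\in E(x)$.
Thus $E(x)$ contains both $E(q)$ and $E(q')$. The three spaces have the same
dimension, so they coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
(a) Fix $v\in\mathcal{U}$, and let $B$ be any open ball on which $E(q)=E$ is
constant. Splitting off the vectors of an orthonormal basis of $E$ one after
another, we see that the closed convex set $\{q:E\subset E(q)\}$ is isometric
to a product $E\times Y$. The $E$-coordinate $z(q)$ is determined by
$\sigma_q(e)=-\langle z(q),e\rangle$ for $e\in E$. This convex set contains
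$B$, and $z(B)$ is open in $E$. By Lemma \ref{constant}, the first assertion
will follow once we show that $\dim E\geq k-1$.

Since $k\geq 4$, Proposition \ref{key} gives $E\neq\{0\}$. Choose a unit vector
$v'\in V(v)\cap\mathcal{U}$ whose orthogonal projection $v'_E$ onto $E$ is not
zero. The flat $F$ contains $\gamma_{v'}$, so $V(v)\subset V(v')$. Then the
flat $\exp_pV(v')$ contains $\gamma_v$, so $V(v')=V(v)$. Hence $v'$ defines the
same spaces $E(q)$ as $v$.

If $\dim E\leq k-2$, we can choose $q_1,\dots,q_{k-3}\in B$ so that
$v'_E,z(q_1),\dots,z(q_{k-3})$ span $E$. But Proposition \ref{key}, applied to
$v'$, gives a unit vector of $E$ orthogonal to all of them. This contradiction
shows that $\dim E\geq k-1$.

The components of $z$ are affine along the geodesics of $B$, so their gradients
are $\dim E$ orthonormal parallel vector fields on $B$. If $k\geq n$ there are
at least $n-1$ of them, and $B$ is flat. Such balls cover a dense set, so $M$
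is flat.

\medskip

(b) If $M=\R^{k-1}\times N$, then $\CC_k(M)$ has full measure by Lemma
\ref{linear}, and so it is dense. Conversely, assume that $\CC_k(M)$ is dense.
If $M$ is real analytic, the parallel fields just found on $B$ extend to the
simply connected manifold $M$, and de Rham's theorem gives the splitting.

Suppose now that $M$ has a quotient of finite volume. Let
$M=\R^j\times M_1\times\dots\times M_r$ be its de Rham decomposition, with each
$M_i$ irreducible and not flat. By Theorem \ref{rr}(a) and Remark
\ref{factors}, each $M_i$ is symmetric or has a vector of rank one. Having rank
one is an open condition. So we can choose $v\in\mathcal{U}$ whose component
$v_i$ in each nonsymmetric $M_i$ is a nonzero multiple of a vector of rank one.

Take $B$ and $E$ as in (a), and suppose that some $e\in E$ has a nonzero
component $e_i$ in $M_i$. Then the geodesics of $M_i$ parallel to the one with
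initial vector $e_i$ cover the projection of $B$, which is an open set. If
$M_i$ is symmetric, this gives a nonzero local parallel field, contradicting
irreducibility. If it is not, then $e\in V(v)\subset\JJ(v)$ forces $e_i$ to be
a multiple of $v_i$. This is again impossible, since a geodesic of rank one has
no parallel other than itself. Therefore $E\subset\R^j$, and $j\geq k-1$.
\end{proof}

\medskip

\section{Bolyai's form of the parallel postulate}

Recall that a simply connected manifold without focal points has empty cut
loci, that its distance functions $d(x,\cdot)$ are convex, and that their
squares are strictly convex. In this class the following infinitesimal version
of Theorem \ref{three} will be enough.

\begin{lem}\label{jacobi}
Let $M$ be simply connected and without focal points. If $\CC_3(M)$ is dense,
then every unit vector has rank at least two.
\end{lem}
\begin{proof}
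Let $\gamma$ be a unit speed geodesic and $T>0$. Approximate
$(\gamma(-T),\gamma(0),\gamma(T))$ by triples having circumcenters $x_j$. The
limit triple has no circumcenter, by strict convexity, so $x_j\to\infty$. A
subsequence of $d(x_j,\cdot)-d(x_j,\gamma(0))$ converges to a convex function
which vanishes at the three points, hence on $\gamma([-T,T])$. By a diagonal
argument we get a convex $1$-Lipschitz function
$$\beta=\lim_j\big(d(y_j,\cdot)-d(y_j,\gamma(0))\big),\qquad y_j\to\infty,$$
which vanishes on all of $\gamma$.

For each $q$ there is a point $y$ with $d(q,y)=1$ and $\beta(y)=\beta(q)-1$,
obtained as a limit of points of the segments $[q,y_j]$. So
$\beta(y)+d(y,\cdot)$ touches $\beta$ from above at $q$. Being convex, $\beta$
is then differentiable at $q$, with a gradient of norm one. Put
$e(t)=\nabla\beta(\gamma(t))$. This is a unit field normal to $\gamma$.

Let $J$ be the Jacobi field of a variation $\gamma_s$ of $\gamma$ through
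geodesics. The function
$$\langle e(t),J(t)\rangle=\lim_{s\to 0^+}\frac{\beta(\gamma_s(t))}{s}$$
is convex in $t$. The same holds for $-J$, so it is affine. Since Jacobi fields
provide local frames along $\gamma$, the field $e$ is smooth, and
$$0=\langle e,J\rangle''=\langle e''-R(e,\gamma')\gamma',J\rangle
+2\langle e',J'\rangle .$$
At a given time the values of $J$ and $J'$ are arbitrary. Hence $e'=0$ and
$R(e,\gamma')\gamma'=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lattice}]
If $M$ is a nontrivial product or a symmetric space of rank at least two, every
geodesic lies in a $2$-flat, and Proposition \ref{sufficient} gives (i), hence
(ii). If (ii) holds and $M$ is irreducible, then $M$ is symmetric of rank at
least two by Lemma \ref{jacobi}, Remark \ref{factors} and Theorem \ref{rr}(a).
\end{proof}

To prove Theorem \ref{bolyai} we must find an exceptional triple in each
symmetric space. In higher rank such triples form a null set, so they have to
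be placed exactly. We will put them in the hyperbolic plane of a longest root.

Let $N=G/K$ be an irreducible symmetric space of noncompact type, with Cartan
decomposition $\mathfrak{g}=\mathfrak{k}\oplus\mathfrak{p}$ and Cartan
involution $\theta$; see \cite{H}. We use the standard inner product on
$\mathfrak{g}$, for which $\ad Z$ is symmetric when $Z\in\mathfrak{p}$. After
scaling, it induces the metric of $N$ on $\mathfrak{p}=TN_o$. Let
$\mathfrak{a}\subset\mathfrak{p}$ be a maximal abelian subspace and let
$\alpha$ be a restricted root of maximal length $\ell$. Write
$\alpha=\ell\langle v,\cdot\rangle$ with $v\in\mathfrak{a}$, $\|v\|=1$. Choose
$X$ in the root space of $\alpha$ so that $w=X-\theta X$ is a unit vector.

The vectors $v,X,\theta X$ span a copy of $\mathfrak{sl}(2,\R)$. The orbit of
$o$ under the corresponding group is a totally geodesic hyperbolic plane $\Pi$.
It has the orthonormal basis $v,w$ at $o$, and the group is transitive on its
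unit tangent vectors.

The maximality of $\ell$ will be used through the following fact:
\begin{equation}\label{long}
Z\in\mathfrak{p},\quad [Z,v]=0\quad\Longrightarrow\quad
[Z,X]=\ell\langle Z,v\rangle X .
\end{equation}
Indeed, $Z$ and $v$ lie in a maximal abelian subspace $\mathfrak{a}'$, whose
roots also have length at most $\ell$. Since $[v,X]=\ell X$, the vector $X$ is
a sum of root vectors of $\mathfrak{a}'$ whose roots take the value $\ell$ at
$v$. By the Cauchy--Schwarz inequality the only such root is
$\ell\langle v,\cdot\rangle$.

For $Z\in\mathfrak{p}$ let $|\ad Z|$ be the nonnegative square root of
$(\ad Z)^2$, and put
$$L(Z)=\langle\,|\ad Z|\,v,v\rangle .$$

\begin{lem}\label{root}
There is a constant $C>0$ such that $|\langle Z,w\rangle|\leq C\,L(Z)$ for every
$Z\in\mathfrak{p}$ orthogonal to $v$.
\end{lem}
\begin{proof}
We use two properties of $L$. It is additive and positively homogeneous on each
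closed Weyl chamber, because no root changes sign there. Also
$L(Z)\geq\|[Z,v]\|^2/\ell$ when $\|Z\|=1$, because then $\|\ad Z\|\leq\ell$.

\smallskip

\noindent{\bf Step 1.} Let $u_0\in\mathfrak{p}$ be a unit vector such that
$[u_0,v]\neq 0$ or $\langle u_0,v\rangle=0$. We show that for some constant
$C_1$,
\begin{equation}\label{orbit}
|\langle u,v\rangle|+|\langle u,w\rangle|\leq C_1L(u)
\quad\textrm{for all }u\in\Ad(K)u_0\textrm{ near }u_0 .
\end{equation}
This is clear if $[u_0,v]\neq 0$. So assume that $[u_0,v]=0$ and
$\langle u_0,v\rangle=0$.

Let $\mathfrak{k}_v$ and $\mathfrak{k}_{u_0}$ be the centralizers of $v$ and
$u_0$ in $\mathfrak{k}$. Let $\mathfrak{m}$ be the orthogonal complement of
their sum in $\mathfrak{k}$. The operators $(\ad v)^2$ and $(\ad u_0)^2$ on
$\mathfrak{k}$ are symmetric and commute, and $\mathfrak{m}$ is the sum of the
joint eigenspaces on which both are nonzero. So $A\mapsto[[A,u_0],v]$ is
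injective on $\mathfrak{m}$. Since
$\mathfrak{k}=\mathfrak{k}_v+\mathfrak{m}+\mathfrak{k}_{u_0}$, every $u$ in the
orbit and near $u_0$ can be written as
$$u=\Ad(h)\Ad(\exp A)u_0,\qquad h\in K,\quad \Ad(h)v=v,\quad
A\in\mathfrak{m}\textrm{ small}.$$
For some $c>0$ we then have
$$\|[u,v]\|=\|[[A,u_0],v]\|+O(\|A\|^2)\geq c\|A\|,$$
so $L(u)\geq c^2\|A\|^2/\ell$.

On the other hand $u=u_1+[A_1,u_1]+O(\|A\|^2)$, where $u_1=\Ad(h)u_0$ and
$A_1=\Ad(h)A$. The vector $u_1$ commutes with $v$ and is orthogonal to $v$. By
(\ref{long}) it commutes with $X$, hence with $\theta X$ and with $w$. It is
orthogonal to $w$, since $w$ lies in the image of $\ad v$. As $u_1$ commutes
with $v$ and $w$, the vector $[A_1,u_1]$ is orthogonal to both as well. Thus
$\langle u,v\rangle$ and $\langle u,w\rangle$ are $O(\|A\|^2)$, which proves
(\ref{orbit}).

\smallskip

\noindent{\bf Step 2.} Suppose that there are vectors $Z_j\perp v$ with
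$|\langle Z_j,w\rangle|>jL(Z_j)$. Let $\omega_1,\dots,\omega_r$ be unit
generators of a closed Weyl chamber. We can write
$$Z_j=\sum_it_{ij}u_{ij},\qquad t_{ij}\geq 0,\quad
u_{ij}=\Ad(g_j)\omega_i,\quad g_j\in K,$$
and then $L(Z_j)=\sum_it_{ij}L(u_{ij})$. Passing to a subsequence, $g_j$
converges. So $u_{ij}\to\bar u_i$, where all the $\bar u_i$ lie in one closed
chamber. Let $I$ be the set of indices such that $[\bar u_i,v]=0$ and
$\langle\bar u_i,v\rangle\neq 0$. By Step 1, for large $j$,
\begin{equation}\label{rest}
\sum_{i\notin I}t_{ij}\big(|\langle u_{ij},v\rangle|+|\langle u_{ij},w\rangle|\big)
\leq C_2L(Z_j).
\end{equation}

By (\ref{long}), $X$ is a joint eigenvector of the operators $\ad\bar u_i$,
$i\in I$, with the nonzero eigenvalues $\ell\langle\bar u_i,v\rangle$. These
are the values of a single root at points of one closed chamber, so they all
have the same sign. Using this, then $Z_j\perp v$, and then (\ref{rest}), we
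get for large $j$
$$\sum_{i\in I}t_{ij}\leq C_3\Big|\sum_{i\in I}t_{ij}\langle u_{ij},v\rangle\Big|
=C_3\Big|\sum_{i\notin I}t_{ij}\langle u_{ij},v\rangle\Big|\leq C_2C_3L(Z_j).$$
Together with (\ref{rest}) this gives
$|\langle Z_j,w\rangle|\leq C_2(1+C_3)L(Z_j)$, a contradiction.
\end{proof}

\begin{prop}\label{exceptional}
Every irreducible symmetric space $N$ of noncompact type contains three points
which are not aligned and have no circumcenter.
\end{prop}
\begin{proof}
Let $c$ be an injective unit speed arc in $\Pi$ with constant geodesic
curvature $\kappa$, where $0<\kappa<1/C$. Three different points of $c$ are
never aligned. Given $x\in N$, let $f=\frac12d(x,\cdot)^2$. We show that
$f\circ c$ takes no value three times.

Let $t$ be a critical point of $f\circ c$. Moving $c$ and $x$ by an isometry of
$N$, we may assume that $c(t)=o$, $c'(t)=v$, and that the acceleration of $c$
at $t$ is $\pm\kappa w$. The vector $Z=\nabla f(o)=-\exp_o^{-1}x$ is orthogonal
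to $v$. The Jacobi equation of $N$ gives $\Hess f(o)=(\ad Z)\coth(\ad Z)$ on
$\mathfrak{p}$. Since $s\coth s>|s|$ for all real $s$, Lemma \ref{root} yields
$$(f\circ c)''(t)=\Hess f(v,v)\pm\kappa\langle Z,w\rangle
>L(Z)-\kappa|\langle Z,w\rangle|\geq 0 .$$
So every critical point is a strict local minimum. There is then at most one
critical point, and Rolle's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bolyai}]
First we check that $M$ has no focal points. For any point $x$ and any geodesic
$\gamma$, the function $d(x,\gamma(\cdot))$ is proper and takes no value three
times. So its sublevel sets are intervals. Hence balls are convex, and
$\Hess d(x,\cdot)\geq 0$ away from $x$.

Let $q\neq x$, and let $x'$ lie beyond $x$ on the ray from $q$ through $x$. The
form $\Hess d(x,\cdot)-\Hess d(x',\cdot)$ is nonnegative at $q$, by the
triangle inequality. A nonzero vector in its kernel and normal to the ray would
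give a nonzero Jacobi field vanishing at $x$ and $x'$, which is impossible. So
all spheres have positive definite second fundamental form, that is, $M$ has no
focal points.

Suppose that $M$ is not flat, and let $N$ be a nonflat irreducible de Rham
factor. Three points of a slice $N\times\{y\}$ have a circumcenter in $M$ if
and only if they have one in $N$. So every nonaligned triple of $N$ has a
circumcenter. By Lemma \ref{jacobi}, all unit vectors of $N$ have rank at least
two. This is impossible if $\dim N=2$, since $N$ is not flat, and also if
$\dim N=3$, by Theorem \ref{rr}(b). In the remaining case $M$ has a quotient of
finite volume. Then $N$ is symmetric of noncompact type, by Remark
\ref{factors} and Theorem \ref{rr}(a), and this contradicts Proposition
\ref{exceptional}.
\end{proof}

\medskip

\section{An application to rank rigidity}

Theorem \ref{four}(a) produces many convex sets with a Euclidean factor, but it
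does not say that their factors fit together. We now build a manifold in which
they do not. Starting from $\HH^2\times\R^m$, we warp each Euclidean
coordinate, in the manner of Bishop and O'Neill \cite{BO}, over its own
half-plane. A geodesic has only two ends, so it will notice at most two of
these changes.

\begin{proof}[Proof of Theorem \ref{example}]
Let $m=n-2\geq 3$. Choose pairwise disjoint closed half-planes $H_1,\dots,H_m$
in $\HH^2$. Let $t_i$ be the signed distance to the geodesic $\partial H_i$,
positive inside $H_i$. Take a smooth function $\chi:\R\to[0,1]$ which vanishes
on $(-\infty,1]$ and is positive on $(1,\infty)$. Let $f$ be the solution of
$f''=\chi f$ which equals $1$ on $(-\infty,1]$. Then $f\geq 1$, and
$(f'/f)'=\chi-(f'/f)^2$ shows that $0\leq f'/f\leq 1$. We define
$$M=\HH^2\times\R^m,\qquad g=g_{\HH^2}+\sum_{i=1}^m f(t_i)^2\,dz_i^2 .$$
This metric is smooth. It is complete, because it dominates the product metric.

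\smallskip

\noindent{\bf Curvature.} Where all $t_i<1$, the metric is the product metric.
Over $H_i$, in Fermi coordinates $(s,t)$ with $t=t_i$, it is the product of
$\R^{m-1}$ with
$$dt^2+\cosh^2t\,ds^2+f(t)^2dz_i^2 .$$
The curvature operator of this three-dimensional metric is diagonal in the
coordinate planes, and their sectional curvatures are
\begin{equation}\label{curv}
-1,\qquad -\frac{f''}{f},\qquad -\frac{f'}{f}\tanh t .
\end{equation}
So $M$ is a Hadamard manifold with sectional curvature in $[-1,0]$.

\smallskip

\noindent{\bf Proof of (a).} The hypersurface $W_i=\partial H_i\times\R^m$ is
complete and totally geodesic, since $g$ is the product metric near it. Hence a
geodesic of $M$ either lies in $W_i$ or meets it at most once. Let $O_i$ be the
interior of $H_i\times\R^m$. It follows that $M\setminus O_i$ is convex, and
that a geodesic which meets $O_i$ has a half-line contained in $O_i$. The $O_i$
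are disjoint, so a geodesic meets at most two of them.

For $I\subset\{1,\dots,m\}$, consider the closed convex set
$$M_I=M\setminus\bigcup_{i\notin I}O_i .$$
On $M_I$ we have $f(t_i)=1$ for all $i\notin I$. Therefore
\begin{equation}\label{split}
M_I\ \textrm{ is isometric to }\ \R^{m-|I|}\times Y_I,
\end{equation}
where the Euclidean coordinates are the $z_i$ with $i\notin I$.

Every geodesic $\gamma$ lies in some $M_I$ with $|I|=2$. If $\gamma'(0)$ has a
nonzero component along $\HH^2$, then $\gamma$ projects onto a complete
nonconstant geodesic of $Y_I$. The product of that geodesic with $\R^{m-2}$ is
a flat of dimension $m-1=n-3$ containing $\gamma$. Such initial vectors are
dense, and the set of vectors tangent to an $(n-3)$-flat is closed. This proves
(a).

\smallskip

\noindent{\bf Proof of (b).} The surface $\HH^2\times\{0\}$ is totally
geodesic, and the unit normal fields
$\nu_i=f(t_i)^{-1}\partial/\partial z_i$ are parallel along it. At a point of
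this surface with $t_i>1$ the three numbers in (\ref{curv}) are nonzero. So the
curvature endomorphisms there span $\mathfrak{so}(T\HH^2\oplus\R\nu_i)$.
Transporting them along the surface to a fixed base point, we see from the
Ambrose--Singer theorem that the holonomy algebra contains
$\mathfrak{so}(T\HH^2\oplus\R\nu_i)$ for every $i$. These subalgebras generate
$\mathfrak{so}(n)$. Finally, (\ref{curv}) shows that the scalar curvature is
not constant, so $M$ is not symmetric.

\smallskip

\noindent{\bf Proof of (c).} For $k=3$ use (a) and Theorem \ref{three}. Now let
$2k+1\leq n$, that is, $m-k\geq k-1$. Any $k$ points lie in some $M_I$ with
$|I|=k$. For almost every $k$-tuple, the projections onto each coordinate
$(k-1)$-plane of $\R^m$ are affinely independent. By (\ref{split}) and Lemma
\ref{linear}, such a tuple has a circumcenter.
\end{proof}

\begin{rem}
{\em The half-planes may also be taken to be all the lifts of the $m$ funnels
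of a complete hyperbolic surface $\Sigma$ of finite type, with the coordinate
$z_i$ warped over every lift of the $i$-th funnel. The proof is unchanged, and
the metric descends to the product of $\Sigma$ with an $m$-torus. So a
quotient of finite topological type, with a nonabelian free group in its
fundamental group, is no substitute for a quotient of finite volume in Theorem
\ref{lattice}.}
\end{rem}

\end{document}
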